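# A SHORT PROOF OF CONVERGENCE RATES IN REGULARIZATION FOR ILL-POSED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short direct proof of the convergence rate theorem of Nguyen Buong and Nguyen Thi Thu Thuy. It concerns mixed variational inequalities with an inverse-strongly monotone operator and convex functionals, under a source condition and a tangential cone condition, in a Banach space whose duality mapping is uniformly monotone of power type. Solving the generalized discrepancy principle for the parameter turns it into an a priori choice for another duality mapping, and one local estimate then gives the rate. The proof covers exponents $0<p<1+q$ in the principle, where the original one needs $p<q$, and the rate obtained is at least as good. The original estimate also holds for $p=1+q$, and it can fail for every $p>1+q$.

## 1. INTRODUCTION

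Let $X$ be a real reflexive Banach space with strictly convex dual $X^*$. Both norms are written $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the duality pairing. Given a monotone operator $A:X\to X^*$, a convex lower semicontinuous functional $\varphi:X\to\mathbb R$ and $f\in X^*$, let $x_0$ be a solution of the mixed variational inequality

$$\langle A(x_0)-f,v-x_0\rangle+\varphi(v)-\varphi(x_0)\geqslant0,\quad\forall v\in X.\tag{1.1}$$

Fix an element $x_*\in X$ which does not solve (1.1). The regularized solution $x_\alpha^\tau$, where $\alpha>0$ and $\tau=(h,\delta,\varepsilon)$, is defined by (see [10])

$$\langle A_h(x_\alpha^\tau)+\alpha U^s(x_\alpha^\tau-x_*)-f_\delta,v-x_\alpha^\tau\rangle+\varphi_\varepsilon(v)-\varphi_\varepsilon(x_\alpha^\tau)\geqslant0,\quad\forall v\in X.\tag{1.2}$$

Here $A_h:X\to X^*$ is monotone, $\varphi_\varepsilon:X\to\mathbb R$ is convex and lower semicontinuous, and for all $v\in X$

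$$\|A_h(v)-A(v)\|\leqslant hg(\|v\|),\quad\|f_\delta-f\|\leqslant\delta,\quad|\varphi_\varepsilon(v)-\varphi(v)|\leqslant\varepsilon d(\|v\|),\tag{1.3}$$

with nonnegative functions $g,d$ that are bounded on bounded sets. The generalized duality mapping $U^s$, $s\geqslant2$, is determined by

$$\langle U^s(v),v\rangle=\|v\|^s,\quad\|U^s(v)\|=\|v\|^{s-1},\tag{1.4}$$

and is assumed to satisfy, for some $m_s>0$,

$$\langle U^s(u)-U^s(v),u-v\rangle\geqslant m_s\|u-v\|^s,\quad\forall u,v\in X.\tag{1.5}$$

Put $\eta=h+\delta+\varepsilon>0$. Adapting the generalized discrepancy principle for linear equations [6], Buong and Thuy [4] choose $\alpha$ from the equation

$$\alpha\|x_\alpha^\tau-x_*\|^{s-1}=\eta^p\alpha^{-q},\quad p,q>0.\tag{1.6}$$

They suppose that $A$ is inverse-strongly monotone, that is, for some $m_A>0$,

$$\langle A(u)-A(v),u-v\rangle\geqslant m_A\|A(u)-A(v)\|^2,\quad\forall u,v\in X.\tag{1.7}$$

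Under conditions (i) and (ii) of Theorem 1 below, their main theorem states that

$$\|x_\alpha^\tau-x_0\|=O(\eta^{\mu_1}),\quad\mu_1=\frac1{1+q}\min\Big\{\frac{1+q-p}s,\frac p{2s}\Big\}.\tag{1.8}$$

Two hypotheses are left implicit in that statement. The first is the convexity of $\varphi_\varepsilon$, which is forced by the solvability of (1.2) assumed in [4] (see Remark 4). The second is a restriction on $p$: the proof in [4] uses lemmas that require $p<q$. We prove (1.8) for all $0<p\leqslant1+q$, and Section 3 shows that it can fail whenever $p>1+q$.

The proof in [4] rests on four lemmas. They show in turn that (1.6) has a root, that $\alpha\to0$, that $\eta/\alpha\to0$, and that $\alpha$ has the exact order $\eta^{p/(1+q)}$. They use Minty's lemma, weak compactness and the convergence theorem of [10]. The proof below needs none of these. We substitute (1.6) into (1.2) and observe that the resulting operator is still monotone. This allows us to work in a small ball around $x_0$, where the order of the parameter is evident. The E-property of $X$ and the Lipschitz continuity of $\varphi_\varepsilon$, both assumed in [4], are not used.

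Related rates for variational inequalities are given in [3,11], and for non-monotone perturbations, which we do not treat, in [13]. We have not seen the elimination of $\alpha$ used for this problem, but the other ingredients are known. The monotonicity of duality mappings with an increasing gauge is classical (see [1]). Moving along a segment into a small ball is a standard device for minimizers of convex functions (see [8, Lemma 2]). Absorbing the source term into $\langle A(v)-A(x_0),v-x_0\rangle$, which is what improves the exponent, is done in [7,9,12] for a priori parameter choices with noise in $f$ only.

All $O$-estimates refer to $\eta\to0$, and $a\sim b$ stands for the pair of estimates $a=O(b)$, $b=O(a)$.

## 2. MAIN RESULT

Set

$$\theta=\frac p{1+q},\qquad\kappa=\frac{s-1}{1+q},\qquad\gamma=s-1-\kappa>0,$$

and define

$$J(v)=\|v\|^{-\kappa}U^s(v),\quad J(0)=0,\qquad T(v)=A_h(v)+\eta^\theta J(v-x_*)-f_\delta.$$

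**Lemma 1.** *The operator $T$ is monotone. If $\alpha$ satisfies* (1.6), *then $x=x_\alpha^\tau$ satisfies*

$$\langle T(x),v-x\rangle+\varphi_\varepsilon(v)-\varphi_\varepsilon(x)\geqslant0,\quad\forall v\in X.\tag{2.1}$$

*Proof.* By (1.4), $\langle J(v),v\rangle=\|v\|^{\gamma+1}$ and $\|J(v)\|=\|v\|^\gamma$. Hence

$$\langle J(u)-J(v),u-v\rangle\geqslant(\|u\|^\gamma-\|v\|^\gamma)(\|u\|-\|v\|)\geqslant0,$$

and $T$ is monotone. Equation (1.6) says that $x\ne x_*$ and $\alpha=\eta^\theta\|x-x_*\|^{-\kappa}$. With this value of $\alpha$, (1.2) is (2.1). ∎

**Theorem 1.** *In the setting* (1.1)–(1.5), *suppose that:*

(i) *$A$ satisfies* (1.7), *has a Fréchet derivative $A'(x_0)$ at $x_0$, and for some $\tilde\tau>0$*

$$\|A(v)-A(x_0)-A'(x_0)(v-x_0)\|\leqslant\tilde\tau\|A(v)-A(x_0)\|,\quad\forall v\in X;$$

(ii) *$U^s(x_0-x_*)=A'(x_0)^*z$ for some $z\in X$;*

(iii) *$\alpha$ satisfies* (1.6) *with $0<p<1+q$.*

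*Then*

$$\|x_\alpha^\tau-x_0\|=O(\eta^\mu),\quad\mu=\frac1{1+q}\min\Big\{\frac{1+q-p}s,\frac ps\Big\}.$$

*In particular,* (1.8) *holds, since $\mu\geqslant\mu_1$.*

*Proof.* Write $x=x_\alpha^\tau$ and $R=\|x_0-x_*\|>0$. Let $y=x_0+t(x-x_0)$, where $t$ is the largest number in $(0,1]$ for which $\|y-x_0\|\leqslant R/2$. Since $x-y=(1-t)(x-x_0)$, monotonicity gives $\langle T(y),x-x_0\rangle\leqslant\langle T(x),x-x_0\rangle$. By the convexity of $\varphi_\varepsilon$ and (2.1) with $v=x_0$,

$$\langle T(y),y-x_0\rangle+\varphi_\varepsilon(y)-\varphi_\varepsilon(x_0)\leqslant t\big[\langle T(x),x-x_0\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_0)\big]\leqslant0.\tag{2.2}$$

As $R/2\leqslant\|y-x_*\|\leqslant3R/2$, we have

$$T(y)=A_h(y)-f_\delta+aU^s(y-x_*),\qquad a=\eta^\theta\|y-x_*\|^{-\kappa}\sim\eta^\theta.$$

We now bound the left side of (2.2) from below. Put $w=\|A(y)-A(x_0)\|$. Since $y$ lies in a fixed ball, (1.3), followed by (1.1) and (1.7), gives

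$$\begin{aligned}\langle A_h(y)-f_\delta,y-x_0\rangle+\varphi_\varepsilon(y)-\varphi_\varepsilon(x_0)&\geqslant\langle A(y)-f,y-x_0\rangle+\varphi(y)-\varphi(x_0)-M\eta\\&\geqslant m_Aw^2-M\eta,\end{aligned}\tag{2.3}$$

where $M$ depends only on $g,d,\|x_0\|$ and $R$. With $K=(1+\tilde\tau)\|z\|$, conditions (1.5), (ii) and (i) give

$$\begin{aligned}\langle U^s(y-x_*),y-x_0\rangle&\geqslant m_s\|y-x_0\|^s+\langle A'(x_0)(y-x_0),z\rangle\\&\geqslant m_s\|y-x_0\|^s-Kw.\end{aligned}\tag{2.4}$$

Inserting (2.3) and (2.4) into (2.2) and completing the square in $w$, we obtain

$$am_s\|y-x_0\|^s\leqslant M\eta+aKw-m_Aw^2\leqslant M\eta+\frac{K^2a^2}{4m_A}.$$

Division by $a\sim\eta^\theta$ yields

$$\|y-x_0\|^s=O(\eta^{1-\theta}+\eta^\theta)=O(\eta^{s\mu}).$$

Since $\mu>0$, we have $\|y-x_0\|<R/2$ for small $\eta$. By the choice of $t$ this forces $t=1$, so $y=x$. ∎

The remarks below are complements, and the proof above does not depend on them.

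**Remark 1.** For an a priori choice $\alpha\sim\eta^p$, $0<p<1$, the same proof applies with $T(v)=A_h(v)+\alpha U^s(v-x_*)-f_\delta$ and $a=\alpha$. It gives the exponent $\min\{1-p,p\}/s$, in place of the exponent $\min\{1-p,p/2\}/s$ found in [4].

**Remark 2.** If $p=1+q$, then $\mu_1=0$ and (1.8) asserts only that $x$ stays bounded. This is also true. Keep the notation of the proof, put $r=\|x-x_*\|$, and suppose that $\|x-x_0\|\geqslant4R$. Then $t=R/(2\|x-x_0\|)$ and $r-R\geqslant\|x-x_0\|/2$. The first inequality in (2.2) remains valid with $A_h-f_\delta$ in place of $T$. Combining it with (2.3) and (2.1), where now $\theta=1$, we get

$$M\geqslant t\langle J(x-x_*),x-x_0\rangle\geqslant tr^\gamma(r-R)\geqslant Rr^\gamma/4.$$

Thus either $\|x-x_0\|<4R$ or $r^\gamma\leqslant4M/R$.

**Remark 3.** If $A_h$ is hemicontinuous, (i) and (ii) hold and $p<1+q$, then (2.1) also yields a root of (1.6) for small $\eta$. We use Browder's existence theorem (see [2] and [5, Ch. II]): in a reflexive space, an inequality of the form (2.1) is solvable if $T$ is monotone and hemicontinuous, $\varphi_\varepsilon$ is finite, convex and lower semicontinuous, and

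$$\frac{\langle T(v),v-x_*\rangle+\varphi_\varepsilon(v)}{\|v\|}\to+\infty\quad\text{as }\|v\|\to\infty.$$

Our $T$ is hemicontinuous, since $U^s$ is so when $X^*$ is strictly convex. As $A_h$ is monotone and $\varphi_\varepsilon$ has a continuous affine minorant, the numerator is at least $\eta^\theta\|v-x_*\|^{1+\gamma}-C(1+\|v\|)$ for some $C$. So (2.1) has a solution $x$. The proof of Theorem 1 uses no property of $x$ other than (2.1), so $x\neq x_*$ for small $\eta$. Then $x$ and $\alpha=\eta^\theta\|x-x_*\|^{-\kappa}$ satisfy (1.2) and (1.6).

**Remark 4.** In [4] the functionals are described as weakly lower semicontinuous, and (1.2) is taken to be solvable for arbitrary $f_\delta$. This already implies that $\varphi_\varepsilon$ is convex, and hence so is the pointwise limit $\varphi$.

Indeed, $B=A_h+\alpha U^s(\cdot-x_*)$ is strictly monotone, and a solution $x$ of (1.2) is a point where $\varphi_\varepsilon$ is touched by an affine minorant of slope $f_\delta-B(x)$. Let $\psi$ be the supremum of all continuous affine minorants of $\varphi_\varepsilon$. It is finite, convex and lower semicontinuous on $X$, hence subdifferentiable everywhere. Given $u\in X$, take $\xi\in\partial\psi(u)$ and let $x$ solve (1.2) with $f_\delta=B(u)+\xi$. Then $\psi(x)=\varphi_\varepsilon(x)$ and $f_\delta-B(x)\in\partial\psi(x)$. The monotonicity of $\partial\psi$ gives $\langle B(u)-B(x),x-u\rangle\geqslant0$, so $x=u$. Therefore $\varphi_\varepsilon=\psi$.

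## 3. EXAMPLE

We show that (1.8) does not extend to any $p>1+q$. Let $X$ be the Euclidean plane and $s=2$, so that $U^s$ is the identity. Take

$$A(v_1,v_2)=(v_1,0),\quad\varphi=0,\quad x_*=0,\quad f=x_0=z=(1,0).$$

Then $x_0$ is the solution of (1.1) nearest to $x_*$, and (i) and (ii) hold with $m_A=1$. The data $A_h=A$, $\varphi_\varepsilon=0$, $f_\delta=(1,\delta)$ satisfy (1.3) with $h=\varepsilon=\delta$. Solving (1.2), we find

$$x_\alpha^\tau=\Big(\frac1{1+\alpha},\frac\delta\alpha\Big),$$

and (1.6) becomes

$$\alpha^q\Big(\frac{\alpha^2}{(1+\alpha)^2}+\delta^2\Big)^{1/2}=(3\delta)^p.$$

The left side increases continuously from $0$ to $\infty$, so there is exactly one root $\alpha$. It satisfies $\alpha^q\delta\leqslant(3\delta)^p$, whence

$$\|x_\alpha^\tau-x_0\|\geqslant\frac\delta\alpha\geqslant3^{-p/q}\,\delta^{(1+q-p)/q}.$$

For $p>1+q$ we have

$$\frac{1+q-p}q<\frac{1+q-p}{2(1+q)}=\mu_1,$$

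so (1.8) fails. Together with Theorem 1 and Remark 2, this shows that $0<p\leqslant1+q$ is exactly the range in which (1.8) holds in general.
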